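# Dilated convolutional neural networks attain the exact minimax rate for spatially inhomogeneous infinite dimensional input-output problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many learning tasks map one long sequence to another, and the target may be regular in most places but rough in a few. Nishimura & Suzuki (2024) modeled such tasks by operators whose outputs lie in a γ-smooth space with integrability $p$. In the spatially inhomogeneous case $p<2$, their bound for dilated convolutional neural networks (CNNs) loses $v=1/p-1/2$ from the smoothness $a^\dagger$, and they asked whether this loss can be removed. We show that it can. For every $1\le p<\infty$ and $a^\dagger>v$, we determine the minimax risk up to a constant factor. One penalized least squares CNN attains it without knowing the smoothness or the output decay. We also determine the minimax exponent in the previously excluded range $a^\dagger\le v$. Consequently, CNNs outperform all linear estimators by a polynomial factor on every fixed class with $p<2$.

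## 1 INTRODUCTION

Speech conversion and image generation involve inputs and outputs whose dimensions may exceed the sample size. It is natural to idealize both as infinite sequences, and to ask which properties of the target keep the problem learnable.

In finite dimensions, adaptivity to spatially inhomogeneous smoothness is a well understood advantage of nonlinear methods. On Besov classes with $p<2$, wavelet shrinkage (Donoho & Johnstone, 1998) and deep networks (Suzuki, 2019; Suzuki & Nitanda, 2021) converge faster than linear estimators. Yang & Fan (2026) treat anisotropic and mixed Besov classes with fully connected networks, up to logarithms and with dimension dependent constants. Logarithmic factors have been removed for univariate Lipschitz functions by Ou & Bölcskei (2024) and for Hölder classes by Nagler (2026).

For infinitely many variables, Ingster & Stepanova (2011) obtained sharp results on Sobolev ellipsoids. Okumoto & Suzuki (2022) analyzed dilated CNNs on γ-smooth spaces, and Takakura & Suzuki (2023) analyzed Transformers for $p\ge2$. Recent minimax results in operator learning concern other classes, such as Lipschitz maps (Liu, 2026) and holomorphic maps (Hoang et al., 2026).

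The closest work is Nishimura & Suzuki (2024), who allow infinitely many outputs with $L^2$-norms decaying as $i^{-1/r}$. For $a^\dagger>v=(1/p-1/2)_+$, their main theorem states the upper bound

$$n^{-\frac{(2-r)(a^\dagger-v)}{2(a^\dagger-v)+1}}(\log n)^{2/\eta+2}\max\{(\log n)^{4/\eta},(\log n)^4\}.\tag{1}$$

Their lower bound requires $p\ge2$, and their Remark 5 leaves the removal of $v$ open. Finite dimensional arguments do not give the exact rate here. They lose a constant per variable, and the number of relevant variables grows with $n$.

**Our contributions.**

1. We remove $v$ and determine the minimax risk up to constants throughout the range $a^\dagger>v$. For mixed smoothness with a unique least smooth coordinate, the rate is $n^{-(2-r)a^\dagger/(2a^\dagger+1)}$, with no logarithm.
2. We attain these rates with a single estimator that knows only bounds on the noise and on the size of the outputs.
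3. We show that the minimax exponent is $(1-r/2)\min\{2a^\dagger/(2a^\dagger+1),\,pa^\dagger\}$ for all $a^\dagger>0$, and that linear estimators miss it whenever $p<2$.

The main technical step is a code for $L^p$-balls of trigonometric polynomials whose constants do not grow with the number of variables.

## 2 PROBLEM SETTING AND NOTATIONS

**Problem setting.** We observe $n$ independent copies $(x^{(k)},y^{(k)})$ of

$$Y=f^\circ(X)+\xi,\qquad X\in[0,1]^\infty,\quad Y\in\mathbb R^\infty.$$

The coordinates $\xi_i\sim\mathcal N(0,\sigma_i^2)$ are independent of each other and of $X\sim P_X$. The loss is $\|f-f^\circ\|_{P_X}^2=\sum_i\int(f_i-f_i^\circ)^2dP_X$.

**Notations.** The norms $\|\cdot\|_p$ refer to the uniform product measure. For a finitely supported sequence $s$ of nonnegative integers, put $|s|=\sum_is_i$, $N_s=2^{|s|}$ and $d(s)=\#\{i:s_i>0\}$. Let $V_s$ be the space of real trigonometric polynomials whose frequencies satisfy $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$ for all $i$. It has dimension $N_s$, and $\delta_s$ denotes the orthogonal projection onto it.

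**Definition 1** (γ-smooth space; Okumoto & Suzuki, 2022). For $1\le p<\infty$, $1\le q\le\infty$ and $f\in L^2$, let

$$\|f\|_{\mathcal F^\gamma_{p,q}}=\big\|(2^{\gamma(s)}\|\delta_sf\|_p)_s\big\|_{\ell^q}.$$

Given positive numbers $(a_i)$, *mixed smoothness* means $\gamma(s)=\sum_ia_is_i$ and $a^\dagger=\min_ia_i$. *Anisotropic smoothness* means $\gamma(s)=\max_ia_is_i$ and $a^\dagger=(\sum_ia_i^{-1})^{-1}$.

We write

$$\bar p=\min\{p,2\},\qquad v=\frac1{\bar p}-\frac12,\qquad\beta=\frac2{2a^\dagger+1},\qquad T_n=\frac{a^\dagger\beta}2\log_2n.$$

Thus $a^\dagger>v$ is equivalent to $\beta<\bar p$. Implied constants depend only on fixed parameters, and $n$ is taken sufficiently large.

**Assumptions.**

**Assumption 2.** We have $a^\dagger>0$ and $a_i\gtrsim\log i$. The $j$-th smallest $a_i$ is $\gtrsim j^\eta$ for some $\eta>0$. For some $0<r<2$ and $B_2,B_\infty>0$, the target belongs to

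$$\mathcal U_r=\{(f_i)_{i\ge1}:\ \|f_i\|_{\mathcal F^\gamma_{p,q}}\le1,\ \|f_i\|_\infty\le B_\infty,\ \|f_i\|_2\le B_2i^{-1/r}\}.$$

**Assumption 3.** The density of $P_X$ is bounded and $\sigma_i\le\bar\sigma$. For lower bounds, the density and the $\sigma_i$ are also bounded away from zero.

These assumptions cover both the monotone and the sparse settings of Nishimura & Suzuki (2024), who take $r<1$.

## 3 APPROXIMATION AND ESTIMATION ERRORS OF DILATED CNNS

**Definition 4** (Dilated CNNs). An architecture is a tuple $\alpha=(L,W,S,m)\in\{1,\dots,n\}^4$. A network in $\mathcal P_\alpha$ first applies $L$ linear convolutions with $W$ channels, filter width $W$ and filter entries in $[-1,1]$. Layer $l$ is

$$(Z_{c,k})\mapsto\Big(\sum_{c}\sum_{j=1}^WF^{(l)}_{c',c,j}Z_{c,\,k+(j-1)W^{l-1}}\Big)_{c',k},$$

and the input has one channel. The $W$ values at position one are passed to $m$ heads. Each head is a scalar ReLU network with depth $L$, hidden widths at most $S$, and at most $S$ nonzero parameters, each bounded by $n^L$. Output $i\le m$ is head $i$ clipped to $[-B_\infty,B_\infty]$. The other outputs are zero.

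These are the networks of Nishimura & Suzuki (2024) with two changes. First, each output has its own parameter budget. Second, we clip at $B_\infty$ rather than $B_2i^{-1/r}$. The second change is necessary: for large $i$, the class $\mathcal U_r$ permits $f_i^\circ=\sqrt2B_2i^{-1/r}\cos(2\pi x_1)$, which exceeds the smaller level.

Our rates are expressed through the following quantity. One may read $\theta_s$ as the fraction of block $s$ that can carry a signal at the noise level.

**Definition 5** (Effective dimension). For real $n>0$, a family $\theta_s\in[0,1]$ is *$n$-feasible* if

$$\big\|(2^{\gamma(s)}N_s^{1/2}\theta_s^{1/\bar p})_s\big\|_{\ell^q}\le\sqrt n.$$

Let $H(n)$ be the supremum of $\sum_s\theta_sN_s$ over such families.

### 3.1 APPROXIMATION ERROR OF DILATED CNNS

**Theorem 1** (Approximation error). Suppose Assumption 2 holds. If $a^\dagger>v$, there is an architecture with

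$$L=O(1),\qquad S+W^3\lesssim H(n)/\log n,\qquad m=\lceil(n/H(n))^{r/2}\rceil$$

such that

$$\sup_{f^\circ\in\mathcal U_r}\inf_{f\in\mathcal P_\alpha}\sum_i\|f_i-f_i^\circ\|_2^2\lesssim(H(n)/n)^{1-r/2}.$$

If $a^\dagger\le v$, the same statement holds with $H(n)$ replaced by $n^{1-pa^\dagger+\epsilon}$, for every small $\epsilon>0$.

The division by $\log n$ in the parameter count cancels the logarithm in the entropy of the network class.

### 3.2 ESTIMATION ERROR OF DILATED CNNS

We begin with the lower bound. Let $\mathcal R_n=\inf_{\hat f}\sup_{f^\circ\in\mathcal U_r}\mathbb E\|\hat f-f^\circ\|_{P_X}^2$, where the infimum runs over all estimators.

**Theorem 2** (Minimax lower bound). Suppose Assumptions 2 and 3 hold. If $a^\dagger>v$, then $\mathcal R_n\gtrsim(H(n)/n)^{1-r/2}$. If $a^\dagger\le v$, then $\mathcal R_n\ge n^{-(1-r/2)pa^\dagger-o(1)}$.

For the upper bound, put $\mathcal E_\alpha=L^3(S+W^3)\log n$. Let $(\hat\alpha,\hat f)$ minimize

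$$\frac1n\sum_{k=1}^n\sum_i\big\{f_i(x^{(k)})^2-2f_i(x^{(k)})y_i^{(k)}\big\}+\kappa\bar\sigma^2\frac{m\mathcal E_\alpha}n\tag{2}$$

over all $\alpha$ and $f\in\mathcal P_\alpha$, where $\kappa$ is a sufficiently large absolute constant.

**Theorem 3** (Estimation error). Under Assumptions 2 and 3,

$$\sup_{f^\circ\in\mathcal U_r}\mathbb E\|\hat f-f^\circ\|_{P_X}^2\lesssim\begin{cases}(H(n)/n)^{1-r/2}&(a^\dagger>v),\\ n^{-(1-r/2)pa^\dagger+o(1)}&(a^\dagger\le v).\end{cases}$$

For $a^\dagger>v$, unpenalized least squares over the architecture of Theorem 1 satisfies the same bound.

Thus $\hat f$ is minimax optimal up to a constant whenever $a^\dagger>v$. It does not use $(a_i)$, $p$, $q$, $r$ or the type of smoothness. The next result makes the rate explicit.

**Proposition 4** (Size of the effective dimension). Let $a^\dagger>v$, and define $t\in[1,\infty]$ by $1/t=(1-\beta/q)_+$. Then $H(n)=n^{\beta/2+o(1)}$, and the following refinements hold.

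(i) For mixed smoothness with $\nu=\#\{i:a_i=a^\dagger\}$, we have $H(n)\asymp n^{\beta/2}(\log n)^{(\nu-1)/t}$.

(ii) For anisotropic smoothness with $a_j=Aj^\eta$ and $\eta>1$,

$$H(n)=n^{\beta/2}\,2^{(\chi+o(1))(T_n/A)^{1/\eta}},\qquad\chi=\int_0^\infty\phi(x^{-\eta})\,dx,$$

where $\phi(y)=\log_2\|(2^{\beta a^\dagger(k-y)})_{k=0}^{\lfloor y\rfloor}\|_{\ell^t}$.

For example, take mixed smoothness with $\nu=p=a^\dagger=1$ and $r=1/2$. Then (1) is $n^{-3/8}$ times a power of $\log n$, whereas the minimax rate is $n^{-1/2}$. The logarithm in (i) for $\nu>1$ is familiar from the entropy of finite dimensional mixed classes (Dũng et al., 2018).

The correction in (ii) can have either sign. For $q=2$, the identity $\zeta(z)=z\int_0^\infty(\lfloor y\rfloor-y)y^{-z-1}dy$, valid for $0<z<1$, gives

$$\frac{\chi}{\beta a^\dagger}=\zeta(1/\eta)+\int_0^1\log_2\big(2-2^{-\lfloor x^{-\eta}\rfloor}\big)dx.$$

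The integral lies in $[\log_2(3/2),1]$. Since $\zeta(1/2)<-1$ and $\zeta(0)=-1/2$, we have $\chi<0$ for $\eta=2$ and $\chi>0$ for large $\eta$. Hence, already for $p=q=2$, the anisotropic lower and upper bounds of Nishimura & Suzuki (2024) both need a subpolynomial correction, although their exponent is right.

**Limitations.** We analyze global minimizers and do not address their computation. For $a^\dagger\le v$ we determine only the exponent. Our upper bounds extend to $p=\infty$ by inclusion, but our lower bound requires $p<\infty$.

## 4 COMPARISON WITH LINEAR ESTIMATORS

An estimator is *linear* if $\hat f_i(x)=\sum_ky_i^{(k)}\varphi_{ik}(x;x^{(1)},\dots,x^{(n)})$. Kernel ridge regression and nearest neighbor averaging are examples.

**Theorem 5** (Suboptimality of linear estimators). Suppose Assumptions 2 and 3 hold with $p<2$, and put $a'=\max\{a^\dagger-v,\,pa^\dagger/2\}$. Then

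$$\inf_{\hat f\text{ linear}}\sup_{f^\circ\in\mathcal U_r}\mathbb E\|\hat f-f^\circ\|_{P_X}^2\ge n^{-\frac{(2-r)a'}{2a'+1}-o(1)}.$$

We always have $a'<a^\dagger$. When $a^\dagger\le v$, we also have $2a'/(2a'+1)<2a'=pa^\dagger$. Theorem 3 therefore gives a polynomial separation for every $p<2$ and every $r$, even if the linear estimator knows $(a_i)$. The separation of Nishimura & Suzuki (2024) is complementary. It concerns $p=2$, takes a union over sequences $(a_i)$, and restricts $r$.

## 5 CONCLUSION

Dilated CNNs adapt to spatial inhomogeneity even when both input and output are infinite dimensional. Above the threshold $a^\dagger=v$, one estimator attains the minimax risk up to a constant. At and below it, the same estimator attains the minimax exponent. The exact order in that range remains open.

# A PROOFS OF THEOREMS 1 AND 3

Except when constructing filters, we relabel coordinates so that $a_1\le a_2\le\cdots$. A trigonometric polynomial with $N$ frequencies satisfies

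$$\|g\|_\infty\le\sqrt N\|g\|_2,\qquad\|g\|_2\le N^v\|g\|_{\bar p}.\tag{3}$$

The first bound is Cauchy–Schwarz. The second follows from it and $\|g\|_2^2\le\|g\|_\infty^{2-\bar p}\|g\|_{\bar p}^{\bar p}$.

We also use the Fejér kernel $F_Q(x)=\sum_{|j|<Q}(1-|j|/Q)e^{2\pi\mathrm ijx}$. It is nonnegative, has integral one, and satisfies $\sum_{j=0}^{Q-1}F_Q(x-j/Q)=Q=F_Q(0)$.

**Lemma 6.**

(i) We have $|s|\le\gamma(s)/a^\dagger$ and $\#\{s:\gamma(s)\le T\}=2^{o(T)}$. For each $\epsilon>0$ there is $D$ with $\sum_{i>D}s_i\le\epsilon\gamma(s)$ for all $s$. There is also $e\ne0$ with $\gamma(e)\le(a^\dagger+\epsilon)|e|$.

(ii) For $0<\beta'<\beta$, we have $H(\lambda n)\gtrsim\lambda^{\beta'/2}H(n)$, uniformly in $\lambda\ge1$ and $n>0$.

(iii) Every $n$-feasible family satisfies $\theta_sN_s\le n^{\bar p/2}2^{-\bar p(1-v/a^\dagger)\gamma(s)}$. If $a^\dagger>v$, then $\theta_sN_s\le n^{\beta/2}2^{-c|\gamma(s)-T_n|}$ for some $c>0$, and $H(n)=n^{\beta/2+o(1)}$.

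(iv) If $p<2$ and $a^\dagger>v$, every $n$-feasible family satisfies

$$\sum_s\frac{\theta_sN_s\log(1/\theta_s)}{1+d(s)}\lesssim H(n).$$

The proof is in Appendix D.

## A.1 PROOF OF THEOREM 1

Fix $K,\delta>0$, and let $R$ be the power of two in $[n^\delta,2n^\delta)$. Coordinate $i$ is *active* if $a_i\le K\log_2n$. A *feature* is a product of $O(1)$ real trigonometric polynomials in the active coordinates. Each factor has $O(R)$ frequencies, and its frequencies and coefficients are bounded by $n^{O(1)}$.

For $0<\vartheta\le1/2$, define the length of a *letter* $c\in\mathbb Z^b$ by

$$\operatorname{len}_\vartheta(0)=-\log(1-\vartheta),\qquad\operatorname{len}_\vartheta(c)=\log\frac1\vartheta+\sum_{\iota=1}^b\log(4+4c_\iota^2)\quad(c\ne0).$$

Since $\sum_{j\in\mathbb Z}(4+4j^2)^{-1}<1$, we have $\sum_ce^{-\operatorname{len}_\vartheta(c)}\le1$. The next three lemmas are proved in A.1.1–A.1.3.

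**Lemma 7** (Coding a block). Let $\gamma(s)\le K\log_2n$ and $g\in V_s$, with $0<\|g\|_{\bar p}\le1$. Put $u=\|g\|_{\bar p}\sqrt{n/N_s}$ and $\theta=\min\{1,u^{\bar p}\}$. For any $J_0\ge1$ there is a function

$$g'=\sum_{y\in Y}\omega_y\sum_{j=1}^J\sum_{\iota=1}^bc_{yj\iota}\varphi_{j\iota}\tag{4}$$

with the following properties.

(a) The functions $\omega_y,\varphi_{j\iota}$ are features, and the $c_{yj\iota}$ are integers bounded by $n^{O(1)}$. Also $|Y|\lesssim1+N_s/J_0$ and $Jb\lesssim J_0R^3$.

(b) We have $\|g-g'\|_2^2\lesssim\theta N_s/n$. For a constant $D$, the function $g'$ involves only blocks $s'$ with $|s_i'-s_i|\le1$ for $i\le D$ and $s'_i=s_i$ for $i>D$.

(c) For suitable $\vartheta_j\in(0,1/2]$,

$$\Lambda:=\sum_{y,j}\operatorname{len}_{\vartheta_j}(c_{yj})\lesssim\theta N_s\Big\{(1+\log_+u)^2+\frac{\log(1/\theta)}{1+d(s)}\Big\}.$$

**Lemma 8** (Sharing partial sums). For every $\ell\ge1$, two linear layers compute all $|Y|$ inner sums of (4) from the $\varphi_{j\iota}$, using $O((Jb)^3e^\ell+|Y|+\Lambda/\ell)$ nonzero weights bounded by $n^{O(1)}$.

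**Lemma 9** (Computing features). For fixed $K'$, a feature, or a product of two numbers bounded by $n^{K'}$, can be computed to uniform accuracy $n^{-K'}$ by a ReLU network of bounded depth with $O(R^3)$ weights bounded by $n^{O(1)}$.

*Proof of Theorem 1.* There are $O((\log n)^{1/\eta})\le R$ active coordinates, and their original indices are at most $n^{O(1)}$. Take $W=R$. As in Okumoto & Suzuki (2022), assign one channel to each active index $i$. In layer $l$, that channel selects the tap given by the $l$-th base-$W$ digit of $i-1$. A bounded number of layers then delivers all active coordinates to the heads.

Fix one output $f=f_i^\circ$, and let $u_s,\theta_s$ correspond to $g=\delta_sf$. The family $\theta$ is $n$-feasible.

*The case $a^\dagger>v$.* By (3) and Lemma 6(i), for large $K$,

$$\sum_{\gamma(s)>K\log_2n}\|\delta_sf\|_2^2\le\sum_{\gamma(s)>K\log_2n}2^{-2(1-v/a^\dagger)\gamma(s)}\le1/n.$$

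Discard these blocks. If $p\ge2$, also discard those with $u_s<1$, whose squared norms equal $\theta_sN_s/n$. Apply Lemma 7 to the remaining $n^{o(1)}$ nonzero blocks.

By (b), at most $3^D$ of the resulting errors involve any one block. The total squared error is therefore $O(H(n)/n)$.

The indicator of $\{s:u_s\ge2^k\}$ is $4^{-k}n$-feasible. Lemma 6(ii) thus gives

$$\sum_s\theta_sN_s(1+\log_+u_s)^2\lesssim H(n)+\sum_{k\ge0}(k+1)H(4^{-k}n)\lesssim H(n).$$

The other term in (c) vanishes on the retained blocks if $p\ge2$, and is controlled by Lemma 6(iv) if $p<2$. Hence $\sum_s\Lambda_s\lesssim H(n)$.

For any $a^\dagger$, the inequalities $u_s\le\sqrt n$ and $\theta N\log(1/\theta)\le1+\theta N\log N$ also give

$$\Lambda_s\lesssim(1+\theta_sN_s)(\log n)^2.\tag{5}$$

Write $n_*=n^{\beta/2}$. If $\gamma(s)\le1.1T_n$, then $N_s\le n_*^{1.1}$. Take $J_0=n_*^{0.2}$ and $\ell=0.1\log n_*$. Lemmas 8 and 9 implement (4) with $O(n_*^{0.9}R^9+\Lambda_s/\log n)$ weights.

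If $\gamma(s)>1.1T_n$, implement each nonzero term of (4) separately. There are at most $\Lambda_s$ such terms. By (5) and Lemma 6(iii), all these blocks together need at most $R^3n_*2^{-0.1cT_n}n^{o(1)}$ weights.

For small $\delta$, the total is $O(H(n)/\log n)$. All intermediate values, weights and numbers of terms are polynomially bounded. Taking $K'$ large therefore makes the implementation error at most $1/n$. The identity $x=x_+-(-x)_+$ implements linear units and equalizes depths at the cost of a constant factor. Clipping does not increase the error.

Use this construction for the first $m$ outputs. The total squared error is $O(mH(n)/n+m^{1-2/r})$, which is the required bound.

*The case $a^\dagger\le v$.* Take $K=a^\dagger$ and $f_K=\sum_{\gamma(s)\le K\log_2n}\delta_sf$. Lemma 6(i) gives $\|f-f_K\|_p\le n^{-a^\dagger+o(1)}$. On the retained blocks, Lemma 6(iii) gives $\theta_sN_s\le n^{1-pa^\dagger}$.

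Implement every term of (4) separately. By (5), we obtain a network $f'$ with $n^{1-pa^\dagger+3\delta+o(1)}$ weights and $\|f_K-f'\|_2^2\le n^{-pa^\dagger+o(1)}$. Pointwise,

$$|f-\operatorname{clip}f'|^2\le2(2B_\infty)^{2-p}|f-f_K|^p+2|f_K-f'|^2.$$

Choose $\delta<\epsilon/3$, integrate, and sum over outputs as before. ∎

### A.1.1 PROOF OF LEMMA 7

In this proof we write $p$ for $\bar p$. By Lemma 6(i), there is a constant $D$ such that $N'=2^{\sum_{i>D}s_i}\le R$. Let $I=\{i>D:s_i>0\}$, and let $V$ be the $N'$-dimensional factor of $V_s$ in the variables $z=(x_i)_{i\in I}$. Put $b=|I|+1$, so that $1+d(s)\lesssim b\le N'$.

*Step 1: lowering the degree in the first $D$ coordinates.* For a periodic univariate function define

$$(\mathcal Lg)(w,w')=\frac1R\sum_{x:\,Rx=w'\ (\mathrm{mod}\ 1)}F_R(w-x)g(x).$$

This is an average of values of $g$, and it preserves integrals. By Jensen's inequality it contracts $L^p$, $L^2$ and $L^\infty$. Moreover, $(\mathcal Lg)(x,Rx)=g(x)$.

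The operator maps frequency $l$ to pairs $(j,l')$ with $j+Rl'=l$ and $|j|<R$. For even $Q$, the range $RQ/2\le|l|\le RQ$ therefore yields $Q/2\le|l'|\le Q$.

For each $i\le D$ with $s_i>0$, start with the degree bound $2^{s_i}$. Apply $\mathcal L$ repeatedly to the last variable while its degree bound is at least $8R$. We obtain a polynomial $G(w,z)$ with $\|G\|_p\le\|g\|_p$. It has $O(1)$ variables $w$, whose degree bounds are at most $8R$ and have product $N_s/N'$. Substituting $(x_i,Rx_i,R^2x_i,\dots)$ recovers $g$.

Let $\Pi$ keep the frequencies $Q/2\le|l|\le Q$ in each last variable, where $Q$ is its degree bound. Then $\Pi G=G$.

On polynomials with these degree bounds, substitution is bounded in $L^2$. Indeed, reducing successively modulo $R$ shows that each frequency has $O(1)$ preimages. If coordinate $i$ was split $k\ge1$ times, then $Q\ge8$, and the earlier variables contribute at most $2R^k$ to its frequency. Thus substitution sends the range of $\Pi$ to frequencies with $2^{s_i-2}\le|l_i|<2^{s_i+1}$. The same is immediate if $k=0$. This will give the support assertion in (b).

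*Step 2: a dimension-free gradient inequality.* Let $\partial_i'=(2\pi2^{s_i})^{-1}\partial_i$, and define $A_z:V\to\mathbb R^b$ by

$$A_zh=b^{-1/2}\big(h(z),(\partial_i'h(z))_{i\in I}\big).$$

Parseval's identity shows that $\Sigma=\int A_z^*A_z\,dz$ has spectrum in $[1/4,1]$. The vectors $(1)_l$ and $(l_i2^{-s_i})_l$, indexed by the frequencies of $V$, are mutually orthogonal by sign symmetry. Their squared norms are at most $N'$. Hence $\|A_z\|^2\le N'/b$.

We claim that, for $t>0$,

$$\int\min\{t^2,|A_zh|^2\}\,dz\le2t^{2-p}\|h\|_p^p.\tag{6}$$

We use the truncation argument familiar from elliptic equations with measure data (Boccardo & Gallouët, 1989). The set $\{|h|>t\}$ contributes at most $t^{2-p}\|h\|_p^p$, and the same quantity bounds $\int_{|h|\le t}h^2$. Let $h^t$ be $h$ clipped to $[-t,t]$. Integration by parts gives

$$\int_{|h|\le t}(\partial_i'h)^2=-\int h^t\,\partial_i'^2h\le t^{2-p}\int|h|^{p-1}|\partial_i'^2h|\le t^{2-p}\|h\|_p^p.$$

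The last step uses Hölder's inequality and the univariate Bernstein inequality $\|\partial_i'h\|_p\le\|h\|_p$. Averaging these $b$ bounds proves (6).

*Step 3: reconstruction from quantized gradients.* We run a randomized Kaczmarz iteration (Strohmer & Vershynin, 2009; Needell, 2010) with decreasing thresholds. Put

$$\lambda=\sqrt{N_s/n},\quad t_k=2^k\lambda,\quad k_0=\lceil\log_2(nN_s)\rceil,\quad M=\lceil256N'/b\rceil.$$

For $x\in\mathbb R^b$, let $\mathcal Q_k(x)=0$ if $|x|\le t_k$. Otherwise round each coordinate to the nearest multiple of $t_k/\sqrt b$. Then $|\mathcal Q_k(x)-x|\le\min\{t_k,|x|\}$.

Draw independent uniform points $z_{kj}$. Given $h\in V$, start from $h_{k_0}=0$, and for $k=k_0-1,\dots,0$ set

$$h_k=h_{k+1}+\frac1M\sum_{j=1}^M\Sigma^{-1}A_{z_{kj}}^*\big(\mathcal Q_k(A_{z_{kj}}h)-A_{z_{kj}}h_{k+1}\big).$$

For a fixed vector field $F$, the average $M^{-1}\sum_j\Sigma^{-1}A_{z_{kj}}^*F(z_{kj})$ has a mean of norm at most $4\|F\|_2$. Its variance is at most $16N'\|F\|_2^2/(bM)\le\|F\|_2^2/16$.

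Put $e_k(z)=\mathcal Q_k(A_zh)-A_zh$, and apply this with $F(z)=A_z(h-h_{k+1})+e_k(z)$. Given $h_{k+1}$, the mean of $h_k$ is $h+\Sigma^{-1}\int A_z^*e_k(z)\,dz$. Therefore

$$\mathbb E\|h-h_k\|_2^2\le\tfrac18\mathbb E\|h-h_{k+1}\|_2^2+17\|e_k\|_2^2.\tag{7}$$

Unrolling the recursion gives $h_0=\sum_{k,j,\iota}c_{kj\iota}\psi_{kj\iota}$, with integer letters $c_{kj}=\sqrt b\,\mathcal Q_k(A_{z_{kj}}h)/t_k$. The functions $\psi_{kj\iota}\in V$ do not depend on $h$. They are the columns of

$$(\mathrm{Id}-S_0)\cdots(\mathrm{Id}-S_{k-1})\frac{t_k}{M\sqrt b}\Sigma^{-1}A_{z_{kj}}^*,\qquad S_k=\frac1M\sum_j\Sigma^{-1}A_{z_{kj}}^*A_{z_{kj}}.$$

The factors are independent, and each $\mathrm{Id}-S_k$ contracts in mean square by the variance bound. Hence $\mathbb E\sum\|\psi_{kj\iota}\|_2^2\le n^{O(1)}$.

*Step 4: assembling the approximation.* For each variable $w$ with degree bound $Q$, take $2Q+1$ equispaced points with an independent uniform shift. Their product grid $\Gamma$ has $|\Gamma|\lesssim N_s/N'$. Its trigonometric Lagrange polynomials $L_w$ are tensor products. They are orthogonal, with squared norm $1/|\Gamma|$.

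Apply Step 3 to every $h^w=G(w,\cdot)$, $w\in\Gamma$, using the same points $z_{kj}$. Let $g'$ be obtained by substitution from $\sum_w(\Pi L_w)h_0^w$. Each grid point is uniformly distributed, so (6) and (7) give

$$\mathbb E\|g-g'\|_2^2\lesssim8^{-k_0}\|g\|_2^2+\sum_k8^{-k}\min\{t_k^2,2t_k^{2-p}\|g\|_p^p\}\lesssim\lambda^2\theta.$$

For the first term we used $\|g\|_2^2\le N_s\lambda^2u^2\le nN_s\lambda^2\theta$, which follows from (3).

To obtain (4), move the variables $w$ into the index $j$ one at a time, until their grid has at least $J_0$ points or none remain. Include also the level and sample indices of Step 3 in $j$. The other variables form $y$. Then $|Y|\lesssim1+N_s/J_0$ and $Jb\lesssim J_0Rk_0N'\lesssim J_0R^3$. The integers are polynomially bounded because $\|G\|_\infty\le N_s$ and $t_k\ge n^{-1/2}$.

*Step 5: code length.* At level $k$ take $\vartheta=2^{-k-1}\theta$. For uniform $(w,z)$, inequality (6) gives

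$$\Pr(|A_zG(w,\cdot)|>t_k)\le P_k:=\min\{1,2u^p2^{-kp}\}.$$

If a letter $c$ comes from $x$ with $|x|>t_k$, concavity gives $\sum_\iota\log(4+4c_\iota^2)\lesssim b(1+\log(|x|/t_k))$. The expected length of a level-$k$ letter is thus at most

$$2^{-k}\theta+P_k\{\log(1/\theta)+k+1\}+Cb\sum_{k'\ge k}P_{k'}.$$

There are $|\Gamma|M\lesssim N_s/b$ letters per level, and $\sum_k(k+1)P_k\lesssim\theta(1+\log_+u)^2$. Since $\log(1/\theta)=0$ for $u\ge1$, this proves (c) in expectation.

By Markov's inequality, some realization makes the squared error, the length and $\sum\|\psi_{kj\iota}\|_2^2$ all at most four times their expectations. This realization satisfies (a)–(c). ∎

### A.1.2 PROOF OF LEMMA 8

We use a variable-length form of the method of Lupanov (1956). Yarotsky (2017) used a related caching idea for ReLU networks.

A sequence of items with total length $\Lambda'$ can be split into at most $1+2\Lambda'/\ell$ runs, each of length at most $\ell$ or consisting of one item. To see this, form runs greedily. Any two consecutive runs then have total length above $\ell$.

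Split each row $(c_{yj})_j$ in this way. A letter of length above $\ell$ is nonzero. Split it again into runs of scalar entries, using the lengths $\log(4+4c_\iota^2)$. Altogether there are at most $|Y|+5\Lambda/\ell$ runs.

For given endpoints, at most $e^\ell$ runs of either kind have length at most $\ell$, because their values of $e^{-\text{length}}$ sum to at most one. The first layer computes the partial sum of every such possible run and copies each input. This needs $O((Jb)^3e^\ell)$ weights. The second layer uses one weight for each run that occurs. ∎

### A.1.3 PROOF OF LEMMA 9

This is a base-$R$ version of the construction of Yarotsky (2017). Let $\rho(x)=\operatorname{dist}(x,2\mathbb Z)$. On $[0,1]$, one hidden layer with $O(R)$ weights computes $\rho(Rx)$, and $j$ compositions compute $\rho(R^jx)$.

Let $h(x)=x(1-x)$, and let $h_R$ be its piecewise linear interpolant at the points $k/R$. Then $h(x)=h_R(x)+R^{-2}h(\rho(Rx))$. Iterating $j$ times computes $h$ within $R^{-2j}$. Rescaling and polarization give products to any fixed polynomial accuracy, with bounded depth and $O(R)$ weights.

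Next, $\cos(\pi x)=\cos(\pi\rho(x))$, and $\rho$ is computed exactly on $[-R^j,R^j]$ as above. On $[0,1]$, combine fixed-degree Taylor polynomials at the points $k/R$ using the piecewise linear partition of unity. This computes the cosine to any fixed polynomial accuracy with $O(R)$ products. A feature needs $O(R)$ cosines of affine forms in at most $R$ variables, followed by $O(1)$ products. ∎

## A.2 PROOF OF THEOREM 3

We follow the penalization method of Barron et al. (1999). Empirical and population norms are compared separately for each output, which avoids an extra factor $m$.

All activations are bounded by $n^{O(L^2)}$. Changing one layer at a time shows that the map from parameters to one output is $n^{O(L^2)}$-Lipschitz in the supremum norms. One output involves at most $S+LW^3$ nonzero parameters, with $n^{O(S)}$ possible supports for its head. It therefore has a uniform $n^{-2}$-net $\mathcal G_{L,W,S}$, consisting of clipped functions and containing zero, with logarithmic size $O(\mathcal E_\alpha)$. These constants are absolute.

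Let $\tilde f$ replace the first $\hat m$ outputs of $\hat f$ by nearest net points. Write $e(\alpha)=m\mathcal E_\alpha/n$, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Fix $f'\in\mathcal P_{\alpha'}$. By (2),

$$\|\hat f-f^\circ\|_n^2+\kappa\bar\sigma^2e(\hat\alpha)\le\|f'-f^\circ\|_n^2+\kappa\bar\sigma^2e(\alpha')+2\langle\xi,\hat f-f'\rangle_n.$$

For fixed $h$,

$$\mathbb E\exp\Big\{\frac n{8\bar\sigma^2}\Big(\langle\xi,h\rangle_n-\frac1{16}\|h\|_n^2\Big)\Big\}\le1.$$

Sum this over the at most $n^4$ architectures and their product nets, with weights $e^{-C'm\mathcal E_\alpha}$ of total mass at most one. Jensen's inequality gives

$$\mathbb E\langle\xi,\tilde f-f'\rangle_n\le\tfrac1{16}\mathbb E\|\tilde f-f'\|_n^2+C\bar\sigma^2\mathbb Ee(\hat\alpha),$$

with $C$ absolute. Passing between $\hat f$ and $\tilde f$ costs $O(1/n)$. For $\kappa\ge3C$, we obtain

$$\mathbb E\|\tilde f-f^\circ\|_n^2+\mathbb Ee(\hat\alpha)\lesssim\|f'-f^\circ\|_{P_X}^2+e(\alpha').\tag{8}$$

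Since $e^{-x}\le1-x/2$ on $[0,1]$, each net point $g$ satisfies

$$\mathbb E\exp\Big\{\frac n{4B_\infty^2}\Big(\frac12\|g-f_i^\circ\|_{P_X}^2-\|g-f_i^\circ\|_n^2\Big)\Big\}\le1.$$

Sum over the scalar nets with weights $e^{-C'\mathcal E_\alpha}$ of total mass at most $1/n$, and use $x_+\le e^x$. This gives variables $Z_i\ge0$ with $\mathbb EZ_i\lesssim n^{-2}$ such that, simultaneously over all net points,

$$\|g-f_i^\circ\|_{P_X}^2\le2\|g-f_i^\circ\|_n^2+CB_\infty^2\mathcal E_\alpha/n+Z_i.$$

Apply this to $\tilde f_i$ for $i\le\hat m$, and to $0\in\mathcal G_{1,1,1}$ for $\hat m<i\le m'$. For larger $i$ we have $\tilde f_i=f_i'=0$. Together with (8), this proves

$$\mathbb E\|\hat f-f^\circ\|_{P_X}^2\lesssim\|f'-f^\circ\|_{P_X}^2+m'\mathcal E_{\alpha'}/n.$$

The argument also applies when only the architecture $\alpha'$ is allowed. Theorem 1 and the bounded density complete the proof. ∎

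# B PROOF OF THEOREM 2

We use the Fano and Assouad inequalities (Tsybakov, 2009, Chapter 2), and begin with localized functions inside one block. For $k\ge2$ and $Q=2^{k-2}$, put

$$\phi_j(x)=Q^{-1}F_Q(x-j/Q)\cos(6\pi Qx),\qquad0\le j<Q.$$

Their frequencies satisfy $2^{k-1}<|l|<2^k$, and

$$\sum_j|\phi_j|\le1,\qquad\int|\phi_j|\le\frac1Q,\qquad\Big\|\sum_jc_j\phi_j\Big\|_2^2\ge\frac{|c|^2}{4Q}.\tag{9}$$

The last bound follows from the discrete Parseval identity. Each residue modulo $Q$ receives a total squared Fejér weight $x^2+(1-x)^2\ge1/2$, and the cosine contributes another factor $1/2$.

## B.1 THE CASE $a^\dagger>v$

*Selecting blocks.* Choose $D$ so that $2^{\sum_{i>D}s_i}\le n^{\beta/8}$ whenever $\gamma(s)\le2T_n$. Fix $0<\epsilon<\min\{\beta/(8D),1-\beta/2\}$.

Take a feasible family with $\sum_s\theta_sN_s\ge H(n)/2$. By Lemma 6(i) and (iii), discarding blocks with $\gamma(s)>(1+\epsilon)T_n$ or $\theta_sN_s<n^{\beta/2-\epsilon}$ loses only $o(H(n))$.

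The remaining set $\mathcal S$ has $n^{o(1)}$ elements. Each satisfies $n^{\beta/2-\epsilon}\le N_s\le n^{\beta/2+\epsilon}$ and $\theta_s\ge n^{-2\epsilon}$. Each also has a coordinate $i\le D$ with $2^{s_i}\ge n^{\beta/(4D)}$, so $\theta_s2^{s_i}\to\infty$.

*An orthonormal system.* In that coordinate take $Q=2^{s_i-2}$ and $J=\lceil\theta_sQ\rceil$. If $p\ge2$, choose $J$ normalized sine-cosine pairs from the block. If $p<2$, choose an orthonormal basis of the span of $\phi_0,\dots,\phi_{J-1}$. By (9), its sum of squares is at most $4Q(\sum_{j<J}|\phi_j|)^2$.

Tensor this system with the full trigonometric basis in the other coordinates. We obtain $P_s\asymp\theta_sN_s$ orthonormal functions $\psi_{sj}\in V_s$. In both cases $\Psi_s=\sum_j\psi_{sj}^2$ satisfies

$$\Psi_s\le N_s,\qquad\|\Psi_s^{1/2}\|_p\lesssim N_s^{1/2}\theta_s^{1/\bar p}.$$

*Admissible signs.* Let $g_s=cn^{-1/2}\sum_j\varepsilon_j\psi_{sj}$, with independent uniform signs and a small constant $c$. By the Khintchine and Markov inequalities, with probability at least $3/4$,

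$$\|g_s\|_p\le Cc\sqrt{N_s/n}\,\theta_s^{1/\bar p}.$$

The polynomial $g_s^k$ has at most $(2k)^{d(s)}N_s\le N_s^{1+\log_2(2k)}$ frequencies. By (3) and Khintchine's inequality, for a large fixed $k$,

$$\mathbb E\|g_s\|_\infty^{2k}\lesssim N_s^{1+\log_2(2k)}(N_s/n)^k\le1/n.$$

Thus at least half of the sign vectors satisfy both the $L^p$ bound and $\|g_s\|_\infty\le B_\infty/|\mathcal S|$.

*Packing.* Let $P=\sum_sP_s\asymp H(n)$ and $m=\lfloor(n/H(n))^{r/2}\rfloor$. Use a sum $\sum_sg_s$ with admissible signs in each of the first $m$ outputs, and zero in the others. Each nonzero output has squared $L^2$-norm $c^2P/n$. For small $c$, all these operators lie in $\mathcal U_r$.

They occupy a fraction at least $2^{-m|\mathcal S|}$ of $\{\pm1\}^{mP}$. A Hamming ball of radius $mP/4$ occupies at most $e^{-mP/8}$. Since $|\mathcal S|=o(P)$, greedy selection gives at least $e^{mP/16}$ operators with pairwise squared $L^2$-distances at least $c^2mP/n$.

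The Kullback–Leibler divergences between their sample distributions are $O(c^2mP)$. For small $c$, Fano's inequality gives $\mathcal R_n\gtrsim mP/n\asymp(H(n)/n)^{1-r/2}$. ∎

## B.2 THE CASE $a^\dagger\le v$

The following construction applies to all $a^\dagger$ when $p<2$, and is used again in Appendix C.

Fix $e$ from Lemma 6(i), and put $a_e=\gamma(e)/|e|$. Take $s=ke$ and $N=N_s$, so that $2^{\gamma(s)}=N^{a_e}$. Tensor products of the functions in (9) give $N_0\asymp N$ bumps $\Phi_y\in V_s$. By (9) and Jensen's inequality,

$$\Big\|\sum c_y\Phi_y\Big\|_\infty\le\max|c_y|,\quad\Big\|\sum c_y\Phi_y\Big\|_p^p\lesssim\frac{\sum|c_y|^p}N,\quad\Big\|\sum c_y\Phi_y\Big\|_2^2\asymp\frac{|c|^2}N.$$

Put

$$a_e'=\max\{a_e-v,pa_e/2\},\quad h=c\min\{1,N^{1/p-a_e}\},\quad M=\lceil N^{1-pa_e}\rceil,\quad m=\lfloor N^{ra_e'}\rfloor.$$

Then $h^2M/N\asymp c^2N^{-2a_e'}$. For small $c$, placing any $M$ bumps with coefficients $\pm h$ in each of the first $m$ outputs gives an element of $\mathcal U_r$.

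More generally, give $M'$ fixed bumps per output independent uniform coefficients $\pm h'$. If $nh'^2/N\lesssim1$, flipping one sign changes the sample distribution by $O(1)$ in Kullback–Leibler divergence. Project the estimator onto the span of the bumps and apply Assouad's inequality. Every estimator then has

$$\text{average risk}\ \gtrsim\ mM'h'^2/N.\tag{10}$$

If $a^\dagger\le v$ and $a_e$ is close to $a^\dagger$, then $pa_e<1$ and $a_e'=pa_e/2$. Choose $k$ so that $N\asymp n$, and apply (10) with $(M',h')=(M,h)$. This gives $\mathcal R_n\gtrsim n^{-(1-r/2)pa_e}$. Finally, $a_e$ can be taken arbitrarily close to $a^\dagger$. ∎

# C PROOF OF THEOREM 5

The argument is in the spirit of the hull arguments of Donoho & Johnstone (1998) and Hayakawa & Suzuki (2020).

Use the construction in B.2 with $N\asymp n^{1/(2a_e'+1)}$. In each output choose the $M$ bumps and their signs uniformly at random. This prior is supported on $\mathcal U_r$. Its coefficients are centered and uncorrelated, with variance $h'^2=h^2M/N_0\asymp N^{-2a_e'}$.

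We may assume that the linear estimator has finite worst-case risk. Its risk is then a quadratic function of these coefficients. Its average is therefore unchanged if all $N_0$ bumps instead receive independent coefficients $\pm h'$.

Since $nh'^2/N\lesssim1$, inequality (10) bounds this average below by a constant multiple of

$$mN^{-2a_e'}\asymp n^{-(2-r)a_e'/(2a_e'+1)}.$$

Taking $a_e$ arbitrarily close to $a^\dagger$ completes the proof. ∎

# D PROOFS OF LEMMA 6 AND PROPOSITION 4

## D.1 PROOF OF LEMMA 6(i)–(iii)

(i) For mixed smoothness, $\sum_{i>D}s_i\le\gamma(s)/a_{D+1}$. The number of blocks with $\gamma(s)\le T$ is at most $2^{\epsilon T}\prod_i(1-2^{-\epsilon a_i})^{-1}$, and the product is finite. Take $e$ to be the first unit vector.

For anisotropic smoothness, $\sum_{i>D}s_i\le\gamma(s)\sum_{i>D}a_i^{-1}$. The logarithm of the number of blocks is at most $\sum_i\log(1+T/a_i)=o(T)$, by dominated convergence. Take $e_i=\lfloor T/a_i\rfloor$ with $T$ large.

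In both cases, $D=0$ gives $|s|\le\gamma(s)/a^\dagger$.

(ii) Since $\gamma$ is subadditive, shifting a feasible family by $e$ gives $H(2^{2\gamma(e)+|e|}n)\ge2^{|e|}H(n)$. Iterate this inequality and use the monotonicity of $H$.

(iii) Feasibility gives $\theta_sN_s\le n^{\bar p/2}2^{-\bar p\gamma(s)}N_s^{\bar pv}$, which implies the first bound. Also $\theta_sN_s\le2^{\gamma(s)/a^\dagger}$. These two bounds both equal $n^{\beta/2}$ at $\gamma(s)=T_n$, which proves the second assertion. Summing it with (i) gives $H(n)\le n^{\beta/2+o(1)}$. The reverse bound follows from (ii) and $H(1)\ge1$. ∎

## D.2 PROOF OF PROPOSITION 4

Let $x_s=2^{\gamma(s)}N_s^{1/2}\theta_s^{1/\bar p}/\sqrt n$, so that $\|x\|_{\ell^q}\le1$. Put $\Delta(s)=\gamma(s)-a^\dagger|s|\ge0$. For $0<\tau\le\bar p$,

$$\theta_sN_s\le\theta_s^{\tau/\bar p}N_s=n^{\tau/2}x_s^\tau2^{-\tau\Delta(s)}2^{(1-\tau/\beta)|s|}.\tag{11}$$

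(i) If $q\le\beta$, taking $\tau=\beta$ gives $H(n)\le n^{\beta/2}$. One block supported on the first coordinate attains this order.

Suppose $q>\beta$. Let $\ell_*$ be the largest integer with $(1+\ell_*)^{(\nu-1)/q}2^{\ell_*/\beta}\le\sqrt n$. The indicator of $\{s:|s|=\ell_*,\ \Delta(s)=0\}$ is feasible, so $H(n)\gtrsim2^{\ell_*}(1+\ell_*)^{\nu-1}$.

For every $c>0$ we have $\sum_{|s|=\ell}2^{-c\Delta(s)}\lesssim(1+\ell)^{\nu-1}$. For $\tau<\min\{q,\bar p\}$, Hölder's inequality and (11) give

$$\sum_{|s|=\ell}\theta_sN_s\lesssim2^{\ell_*}2^{(1-\tau/\beta)(\ell-\ell_*)}(1+\max\{\ell,\ell_*\})^{\nu-1}.$$

Sum this with $\tau<\beta$ for $\ell\le\ell_*$ and $\tau>\beta$ for $\ell>\ell_*$. We obtain $H(n)\asymp2^{\ell_*}(1+\ell_*)^{\nu-1}$, which is the stated order.

(ii) Define

$$Z(T)=\big\|(2^{-\beta(T-a^\dagger|s|)})_{\gamma(s)\le T}\big\|_{\ell^t}=2^{\sum_j\phi(T/a_j)}.$$

The function $\phi$ is bounded and piecewise continuous, and equals $-\beta a^\dagger y$ on $[0,1)$. Riemann sums give $\log_2Z(T)=(\chi+o(1))(T/A)^{1/\eta}$.

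For each fixed $\epsilon>0$, blocks with $|\gamma(s)-T_n|>\epsilon T_n$ contribute $o(H(n))$, by Lemma 6(iii). Blocks with $T-1<\gamma(s)\le T$ contribute $O(n^{\beta/2}Z(T))$, by (11) with $\tau=\beta$ and Hölder's inequality. Summing over integers $T$ and letting $\epsilon\to0$ proves the upper bound.

For the lower bound, let $K_\ell=\#\{s:\gamma(s)\le T,\ |s|=\ell\}$. Some $\ell\le T/a^\dagger$ has $K_\ell\ge1$ and $K_\ell^{1/t}2^{-\beta(T-a^\dagger\ell)}\gtrsim Z(T)/T$. Put $K=K_\ell$ if $t<\infty$, and $K=1$ otherwise.

The indicator of $K$ such blocks is $n_T$-feasible for $\sqrt{n_T}=K^{1/q}2^{T+\ell/2}$. Hence

$$H(n_T)\ge K2^\ell\gtrsim n_T^{\beta/2}Z(T)/T.$$

Since $\log K_\ell\le\sum_j\log(1+T/a_j)=O(T^{1/\eta})$, the choice of $\ell$ forces $T-a^\dagger\ell=O(T^{1/\eta})$. Thus $\log_2n_T=(2+1/a^\dagger)T+O(T^{1/\eta})$.

Take $T=T_n-CT_n^{1/\eta}$ with $C$ large. Then $0\le\log(n/n_T)=O(T_n^{1/\eta})$. Lemma 6(ii), with $\beta'$ arbitrarily close to $\beta$, completes the proof. ∎

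## D.3 PROOF OF LEMMA 6(iv)

Group the blocks according to $2^{-k-1}<\theta_s^{1/p}\le2^{-k}$, $k\ge0$, and fix a small $\epsilon>0$. Blocks with $d(s)\ge\epsilon^2k$ contribute $O(H(n))$ in total. Let $\mathcal S_k$ consist of the other blocks in group $k$. It suffices to prove

$$\sum_{s\in\mathcal S_k}\theta_sN_s\lesssim2^{-ck}H(n)\qquad\text{for some }c>0.\tag{12}$$

For mixed smoothness, the indicator of $\mathcal S_k$ is $4^{k+1}n$-feasible. Proposition 4(i) bounds the sum by $C2^{-k(p-\beta)}(1+k)^\nu H(n)$. This proves (12), since $\beta<p$.

For anisotropic smoothness, put $d^*(s)=\#\{i:a_i\le\gamma(s)\}$. The support of $s$ lies in $\{1,\dots,d^*(s)\}$. We distinguish two cases.

*Blocks with $d^*(s)>\epsilon k$.* Fix $d^*(s)=d$ and the support $E$, so that $|E|<\epsilon d$. Replace the $z=d-|E|$ zeros among the first $d$ entries by ones. This map is injective, preserves $\gamma$, and multiplies $N_s$ by $2^z$.

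Giving the image the weight $2^{-zp/2}\theta_s$ preserves feasibility. These blocks therefore contribute at most $2^{-(1-p/2)(1-\epsilon)d}H(n)$. There are at most $2^{h(\epsilon)d}$ possible supports, where $h$ is the binary entropy. For small $\epsilon$, summing over $d>\epsilon k$ gives the bound in (12).

*Blocks with $d^*(s)\le d:=\lfloor\epsilon k\rfloor$.* Put

$$j=\lceil\beta(k+1+a^\dagger d)\rceil\le\beta(k+1)+d+1.$$

If $|s|\ge j$, remove $j$ units from $s$, each time from a coordinate attaining $\max_ia_is_i$. Call the result $s'$. Every altered coordinate satisfies $a_i(s_i'+1)\ge\gamma(s')$, and hence

$$s_i-s_i'\le1+\frac{\gamma(s)-\gamma(s')}{a_i}.$$

Summation gives $\gamma(s)-\gamma(s')\ge a^\dagger(j-d)$. It follows that

$$2^{\gamma(s')}N_{s'}^{1/2}\le2^{-k-1}2^{\gamma(s)}N_s^{1/2}.$$

The indicator of the set of images is therefore $n$-feasible. Each image has at most $\binom{j+d}d$ preimages, and at most $\binom{j+d}d$ blocks have $|s|<j$. The total contribution is at most

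$$2\cdot2^{-kp}\,2^j\binom{j+d}dH(n).$$

Since $\beta<p$, this satisfies (12) for small $\epsilon$. ∎
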